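# Identifiability from Finitely Many Clicks: A Sharp Recovery Condition without Bounds on Relevance or Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) proved that relevance is recoverable from exact click probabilities if and only if the identifiability graph of the dataset is connected. We determine how accurately it is recoverable from the clicks themselves. Their assumption of a perfect fit is weakened to the requirement that the displayed click probabilities be estimable to inverse-polylogarithmic relative accuracy. The best possible error then equals an explicit Gaussian width, up to universal constants. The result holds instance by instance, needs no lower bound on relevance or observation, and allows every pair to be displayed only once. It also covers every log-linear click model, including models with several bias factors that no graph describes. One estimator, given no information about the true parameters, attains the bound. A further correction attains the Cramér–Rao variance.

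## 1 Introduction

Unbiased learning to rank (ULTR) learns relevance from biased clicks. Under the **examination hypothesis**, a feature $x$ displayed with a bias factor $t$ is clicked with probability

$$c(x,t)=\underbrace{r(x)}_{\text{relevance}}\cdot\underbrace{o(t)}_{\text{observation}}.$$

The *identifiability graph* (IG) joins two bias factors when some feature appears with both. Theorem 1 of Chen et al. (2024) says that the displayed click probabilities determine $r$ up to scale exactly when the IG is connected. Those authors leave open how errors in the probabilities propagate. A log contains only one bit per impression, and the resulting noise can mislead click fitting even on a complete IG.

**Example 1.** Two features are each displayed $N$ times with each of $K=N^3$ bias factors. Their click probabilities are $1/2$ and $1/4$ throughout. Least-squares fitting returns the leading singular vector of the $2\times K$ matrix of click rates. Computing the second moments of that matrix shows that the fitted relevance ratio $\lambda$ satisfies

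$$\lambda-\lambda^{-1}=\tfrac32+\tfrac1{2N}+O_P\big((KN)^{-1/2}\big).$$

With $n=2KN$ impressions, the error has order $n^{-1/4}$. Our estimator achieves $n^{-1/2}$.

We therefore ask: *when can relevance be recovered to a prescribed accuracy?* There are two obstacles. First, the small biases of many fitted parameters can add up to more than the random error. Second, removing them requires the rough size of each click probability. These sizes may span many orders of magnitude, and a single impression does not reveal them.

Our contributions are as follows.

1. We characterize the optimal error up to universal constants, without a spectral gap, repeated impressions, or a bounded ratio between probabilities (Theorem 1). The connectivity criterion is the limit of infinitely many clicks.
2. We introduce *symmetrized fitting*, which cancels the bias, and *pilot refinement*, which finds the unknown sizes (§4).
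3. We obtain confidence intervals with the Cramér–Rao variance (Theorem 2).

## 2 Preliminaries

A dataset is a fixed list of $n\ge2$ impressions, with repetitions allowed. The clicks $Y_i$ are independent Bernoulli variables with means

$$c_i=\exp\langle a_i,\theta\rangle\le1,$$

where the vectors $a_i$ are known and $\theta$ is unknown. This includes the following models.

- **The tabular model** of Chen et al. (2024): $\theta=(\log r,\log o)$ and $a_i=e_{x_i}+e_{t_i}$.
- **Factorized bias:** $c=r(x)\,o_1(t_1)\cdots o_k(t_k)$, for example with position, context and display style.
- **Linear heads:** $\log r$ and $\log o$ are affine in fixed embeddings.

As in these examples, we assume that all probabilities can be rescaled together: some vector $\mathbf e$ has $\langle a_i,\mathbf e\rangle=1$ for all $i$. Only the lower bound uses this.

Let $\mathcal A=\{a_1,\dots,a_n\}$ and $\mathbb V=\operatorname{span}\mathcal A$. The targets of estimation form a finite set $\mathcal U$ of vectors, and error is measured by

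$$\|f\|_{\mathcal U}=\max_{u\in\mathcal U}|\langle u,f\rangle|.$$

The choice $\mathcal U=\mathcal A$ measures the click fit. In the tabular model, $\mathcal U_{\rm rel}=\{e_x-e_{x'}\}$ measures relevance up to scale. The set $\mathcal U_{\rm all}=\{e_x+e_t\}$, taken over all pairs, measures relevance and observation up to a common rescaling.

Write $\|f\|_M^2=f^\top Mf$, and regard all matrices as operators on $\mathbb V$. Fix $\delta\in(0,1/10]$ and put

$$\Lambda=\lceil4\log(n/\delta)\rceil,\qquad H=\sum_i c_i\,a_ia_i^\top,\qquad \rho=\max_i\|a_i\|_{H^{-1}}^2 .$$

For $\mathcal U\subset\mathbb V$ and $\eta\sim N(0,H^{-1})$, define

$$\gamma(\mathcal U)=\mathbb E\|\eta\|_{\mathcal U},\qquad \sigma(\mathcal U)=\max_{u\in\mathcal U}\|u\|_{H^{-1}},\qquad \Gamma(\mathcal U)=\gamma(\mathcal U)+\sigma(\mathcal U)\sqrt{\log(1/\delta)}.$$

The letters $C,C_0,C_1,\dots$ denote universal constants, and $C$ may change between occurrences. The symbol $\asymp$ hides only universal constants.

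## 3 Identifiability

To assess one particular instance, we compare against estimators that are told every displayed click probability within a constant factor. Let

$$\mathcal N(\theta)=\{\theta':\ c_i/e\le\exp\langle a_i,\theta'\rangle\le c_i\text{ for all }i\}.$$

**Definition 1 ($\varepsilon$-identifiability).** The set $\mathcal U$ is *$\varepsilon$-identifiable* at $\theta$ if some estimator, possibly randomized and tailored to $\mathcal N(\theta)$, satisfies

$$P_{\theta'}\big(\|\hat\theta-\theta'\|_{\mathcal U}\le\varepsilon\big)\ge1-\delta\qquad\text{for all }\theta'\in\mathcal N(\theta).$$

We write $\varepsilon^*(\mathcal U)$ for the infimum of such $\varepsilon$.

Adding a vector of $\mathbb V^\perp$ to $\theta$ does not change the law of the clicks. Thus $\varepsilon^*(\mathcal U)=\infty$ unless $\mathcal U\subset\mathbb V$, and in that case we may take $\theta,\mathbf e\in\mathbb V$. The following theorem is proved in Appendix A.4.

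**Theorem 1 (Main result: the optimal accuracy of recovery).** *Let $\mathcal U\subset\mathbb V$ have at most $n^2$ elements.*

*(a) If $\rho\Lambda^3\le1/C_0$, then Algorithm 1, which receives only the impressions, the clicks and $\delta$, satisfies*

$$P\big(\|\hat\theta-\theta\|_{\mathcal U}\le C\,\Gamma(\mathcal U)\big)\ge1-\delta .$$

*(b) With no condition on $\rho$,*

$$\varepsilon^*(\mathcal U)\ge\frac{\Gamma(\mathcal U)}{C\,(1+\Gamma(\mathcal A))}.$$

*(c) If $\rho\Lambda^3\le1/(eC_0)$, then*

$$\varepsilon^*(\mathcal U)\asymp\Gamma(\mathcal U).$$

*This hypothesis holds whenever $\varepsilon^*(\mathcal A)\le\Lambda^{-3/2}/C$.*

**Remark 1.** In the tabular model, change the signs of the observation coordinates. Then $H$ becomes the Laplacian of the bipartite *click graph*, which joins $x$ and $t$ with conductance equal to their expected number of clicks. The vector $\eta$ is its Gaussian free field, and $\rho$ is the largest effective resistance across an edge.

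Assume, as Chen et al. do, that every feature and bias factor appears. Then $\mathcal U_{\rm rel}\subset\mathbb V$ exactly when the click graph, equivalently the IG, is connected. Repeating each impression $N$ times divides $\rho$ by $N$ and $\Gamma$ by $\sqrt N$. Letting $N\to\infty$ recovers the connectivity criterion.

**Remark 2.** We have $\sum_ic_i\|a_i\|^2_{H^{-1}}=\dim\mathbb V$. When these norms are comparable, the hypothesis asks for order $\Lambda^3$ expected clicks per parameter. An individual displayed pair may have far less than one expected click.

**Corollary 1 (Equivalent condition).** *Suppose also that $\mathcal A\subseteq\mathcal U$, and let $0<\varepsilon\le\Lambda^{-3/2}/C$. Then*

$$\Gamma(\mathcal U)\le\varepsilon/C\ \Longrightarrow\ \mathcal U\text{ is }\varepsilon\text{-identifiable}\ \Longrightarrow\ \Gamma(\mathcal U)\le C\varepsilon .$$

*Proof.* We have $\sqrt\rho\le\Gamma(\mathcal A)\le\Gamma(\mathcal U)$. Part (c) gives the first implication and part (b) the second. ∎

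**Example 2 (The tabular model).** Let $t_{\rm cov}$ and $t_{\rm hit}$ be the cover time and largest hitting time of the random walk on a connected click graph. Ding, Lee and Peres (2012, Theorem 1.9, with the majorizing measure theorem) show that $t_{\rm cov}$ is comparable to the total conductance times the squared expected maximum of the free field. Together with the commute time identity, this gives

$$\Gamma(\mathcal U_{\rm all})^2\asymp\frac{t_{\rm cov}+t_{\rm hit}\log(1/\delta)}{\sum_i c_i}.$$

In Example 1, $\rho\le4/N$ and the resistance between the two features is $6/(KN)$. Theorem 1 therefore gives the rate $n^{-1/2}$ for their ratio.

## 4 Dealing with noisy clicks

### 4.1 Symmetrized fitting

Write $\ell_i=\log c_i$. Suppose we have a set $I$ of impressions and a *pilot* guess $p_i\in[-\Lambda,0]$ for each $\ell_i$. Call $i\in I$ *good* if $|p_i-\ell_i|\le1$, and *bad* otherwise. The algorithm does not know which impressions are good.

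For each $i\in I$, independently draw a uniform sign $S_i$, an artificial click $B_i\sim\text{Bernoulli}(e^{p_i})$, and a threshold $T_i$ with

$$P(T_i>t)=e^{-(t+2)/2},\qquad t\ge-2.$$

Put $\beta=1/\Lambda$. For a trial log-probability $z$, let $w=z-p_i$, and let $\bar w$ be $w$ clipped to $[-2,2]$. Define

$$F_i(z)=\begin{cases}
-Y_i\,(T_i-\bar w)_+\,e^{-\beta(w-\bar w)}, & S_i=-1,\\[2pt]
B_i\,(T_i+\bar w)_+\,e^{(1-\beta)(w-\bar w)}, & S_i=+1,\ w\le2,\\[2pt]
B_i\,(T_i+2)+2e^{p_i}\big(e^{(1-\beta)(w-2)}-1\big), & S_i=+1,\ w>2.
\end{cases}$$

Each $F_i$ is continuous and nondecreasing. **Symmetrized fitting** minimizes the convex function

$$\mathcal L(\vartheta)=\sum_{i\in I}\int_0^{\langle a_i,\vartheta\rangle}F_i(z)\,dz$$

over $\{\vartheta\in\mathbb V:\langle a_i,\vartheta\rangle\le1\text{ for all }i\}$. It returns $0$ if there is no unique minimizer.

Near the pilot, a real click supplies a soft lower threshold and an artificial click supplies a soft upper threshold. The next proposition shows that their laws are mirror images about the true value (proof in Appendix A.2). Let $\psi_m(z)=\operatorname{sgn}(z)(|z|-m)_+$, and call $\xi$ *Laplace* if it has density $\frac14e^{-|\xi|/2}$.

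**Proposition 1 (Exact symmetry).** *(a) On an enlarged probability space, the good impressions have independent Laplace variables $\xi_i$ such that*

$$F_i(\ell_i+z)=\psi_{m_i}(\xi_i+z)\quad\text{for all }|z|\le1,\qquad m_i=2-p_i-\ell_i .$$

*These variables are independent of the data of the bad impressions.*

*(b) For every impression and every $|z|\le1$, with $\tilde c_i=\max(c_i,e^{-\Lambda})$,*

$$|\mathbb EF_i(\ell_i+z)|\le C\tilde c_i|z|,\qquad \mathbb EF_i(\ell_i+z)^2\le C\tilde c_i .$$

The error therefore splits into a concentrated symmetric part and a remainder caused by bad impressions (proof in Appendix A.3). Define

$$H_I=\sum_{i\in I}c_ia_ia_i^\top,\qquad \rho_I=\max_{i\le n}\|a_i\|^2_{H_I^{-1}},\qquad M=\sum_{i\text{ bad}}c_i,\qquad \tau=ne^{-\Lambda}.$$

**Proposition 2 (Error of one fit).** *Suppose $H_I$ is invertible and $\rho_I\Lambda^2\le1/C_1$. For any fixed pilot, the output can be written as $\theta+h+v$, and there is an event $\mathcal E$ with $P(\mathcal E)\ge1-7\tau$, such that the following hold.*

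*(i) For every odd $\phi:\mathbb V\to\mathbb R$ that is 1-Lipschitz in $\|\cdot\|_{H_I}$, and every $s>0$,*

$$P\big(|\phi(h)|>C(\sqrt s+s\sqrt{\rho_I})\big)\le4e^{-s}.$$

*(ii) On $\mathcal E$, we have $\|h\|_{\mathcal A}\le1/2$.*

*(iii) $\mathbb E\big[\|v\|_{H_I}^2\mathbf 1_{\mathcal E}\big]\le(M+\tau)/40$.*

### 4.2 Pilot refinement

By (ii) and (iii), using the output as the next pilot contracts the expected bad mass $M$, up to a negligible term. This holds however poor the initial pilot is.

> **Algorithm 1.**
> 1. Assign impressions independently to folds $I_1,\dots,I_{\Lambda+1}$, with probabilities $q_k=1/(2\Lambda)$ for $k\le\Lambda$ and $q_{\Lambda+1}=1/2$. Set $\hat\theta_0=0$.
> 2. For $k=1,\dots,\Lambda+1$, let $p_i$ be $\langle a_i,\hat\theta_{k-1}\rangle$ clipped to $[-\Lambda,0]$. Obtain $\hat\theta_k$ by symmetrized fitting on $I_k$.
> 3. Return $\hat\theta=\hat\theta_{\Lambda+1}$.

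The last fold contains about half of the data. This is why the logarithms occur only in the hypothesis of Theorem 1 and not in its error bound.

### 4.3 Efficient correction

Take $\delta=1/n$. Assign each impression independently to $I'$, $I''$ or $I$, with probabilities $1/\Lambda$, $1/\Lambda$ and $1-2/\Lambda$. Run Algorithm 1, with the same $\Lambda$, on $I'$ and on $I''$. Call the outputs $\theta',\theta''$ and their predicted click probabilities $c_i',c_i''$. Put

$$\omega_i=\frac{c_i''}{1-c_i''},\qquad \tilde{\mathcal I}=\sum_{i\in I}\omega_ia_ia_i^\top,\qquad \tilde\theta=\theta'+\tilde{\mathcal I}^{-1}\sum_{i\in I}\omega_i\frac{Y_i-c_i'}{\sqrt{c_i'c_i''}}\,a_i .$$

Let $\mathcal I=\sum_i\frac{c_i}{1-c_i}a_ia_i^\top$ be the Fisher information. The next result is proved in Appendix A.5.

**Theorem 2 (Cramér–Rao variance).** *Consider any sequence of models with $n\to\infty$, $\max_ic_i\le1/2$ and $\rho\log^4n\to0$, and any sequence of nonzero $u\in\mathbb V$. Then $\tilde\theta$ is well defined with probability tending to one, and*

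$$\frac{\langle u,\tilde\theta-\theta\rangle}{\|u\|_{\tilde{\mathcal I}^{-1}}}\Rightarrow N(0,1),\qquad \frac{\|u\|_{\tilde{\mathcal I}^{-1}}}{\|u\|_{\mathcal I^{-1}}}\to1\ \text{ in probability}.$$

## 5 Related work

**Relevance recovery in ULTR.** Oosterhuis (2022) showed that a perfect click model can give incorrect relevance. Chen et al. (2024) found the connectivity criterion, and Hager et al. (2025) studied identifiability of additive two-tower models. The criterion also appears in rank-one matrix completion (Singer and Cucuringu, 2010). Garamvölgyi et al. (2025) give sufficient connectivity conditions in higher rank. These identifiability results concern exact probabilities or entries.

**Estimation on comparison graphs.** The closest quantitative work concerns the Bradley–Terry model. Hendrickx et al. (2019) identified effective resistance as the governing quantity when each edge is sampled many times. Y. Chen (2023) proved entrywise resistance bounds for maximum likelihood, with a logarithmic factor, a dynamic-range factor and a residual that can dominate on sparse data. Han et al. (2026) and Yang and Ma (2026) give recent entrywise guarantees on general graphs, the former under a condition on the second Laplacian eigenvalue.

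The use of resistance is due to this literature. Its link function is logistic, so those theorems are not special cases of ours, and some need fewer logarithms on well-connected graphs. Theorem 1 has no residual or dynamic-range factor, matches a lower bound at each instance, and does not require a graph.

**Bias in high dimension.** Classical normal approximations for likelihood estimators typically require the squared dimension to be small relative to the sample size (Portnoy, 1988; He and Shao, 2000). Higher-order influence functions (Robins et al., 2008) and bootstrap chains (Koltchinskii, 2022) remove bias order by order. Our randomization cancels all orders on good impressions. The correction in §4.3 is a variant of Le Cam's one-step method with sample splitting.

## 6 Conclusions

Once the displayed click probabilities can be estimated moderately well, $\Gamma$ determines how accurately relevance can be recovered. Not knowing the sizes of the probabilities costs only a universal constant. The same statement holds for every log-linear click model.

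**Limitations and future work.** (1) We do not claim that the power $\Lambda^3$ is optimal. The hypothesis excludes tabular models in which some bias factor receives very few clicks, although the theorem applies to any fixed subset of the impressions. (2) We assume independent clicks and a correctly specified model. Unknown trust bias and the vector-based examination hypothesis are not covered. (3) The constants are not optimized, and we report no experiments.

# Appendix

## A Theoretical results

### A.1 Cited inequalities

**(F1) Matrix Chernoff** (Tropp, 2012). Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$. Let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathbb EX$. Then

$$P(\lambda_{\min}(X)\le\mu_-/2)\le de^{-\mu_-/(8R)},\qquad P(\lambda_{\max}(X)\ge3\mu_+/2)\le de^{-\mu_+/(12R)}.$$

**(F2) Exponential concentration** (Talagrand, 1991; Bobkov and Ledoux, 1997). Let $Z$ be a function of independent Laplace variables that is $L_2$-Lipschitz in the $\ell_2$ norm and $L_1$-Lipschitz in the $\ell_1$ norm. Then

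$$P\big(|Z-\mathbb EZ|>C(L_2\sqrt s+L_1s)\big)\le2e^{-s}.$$

**(F3) Chaining.** For a finite metric space $(W,d)$, let $\gamma_\alpha(W,d)=\inf\sup_{u\in W}\sum_{j\ge0}2^{j/\alpha}d(u,W_j)$. The infimum is over subsets with $|W_0|=1$ and $|W_j|\le2^{2^j}$. Suppose that

$$P\big(|X_u-X_{u'}|>\sqrt s\,d_2(u,u')+s\,d_1(u,u')\big)\le2e^{-s}$$

for all $u,u'$ and $s>0$. Then for $s\ge1$, with probability at least $1-e^{-s}$,

$$\max_{u,u'}|X_u-X_{u'}|\le C\big(\gamma_2(W,d_2)+\gamma_1(W,d_1)+\sqrt s\operatorname{diam}_{d_2}W+s\operatorname{diam}_{d_1}W\big)$$

(Dirksen, 2015). For the canonical metric of a centered Gaussian process, $\gamma_2$ is comparable to the expected maximum (Talagrand, 1987).

**(F4) Gaussian correlation** (Royen, 2014). A centered Gaussian measure $\nu$ satisfies $\nu(K\cap K')\ge\nu(K)\nu(K')$ for closed symmetric convex sets $K,K'$.

**(F5) Two-point testing** (see Tsybakov, 2009). Every test between $P$ and $Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P,Q)}$ under one of them.

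### A.2 Proof for Proposition 1

We omit the index $i$.

**Part (a).** Put $b=\ell-p\in[-1,1]$. Let $X=B$ if $S=1$, and $X=Y$ otherwise. Set $T^*=T+Sb$ if $X=1$, and $T^*=-\infty$ if $X=0$. For $|z|\le1$ no clipping occurs, so

$$F(\ell+z)=S\,(T^*+Sz)_+ .$$

For $t\ge-1$ we have $t\pm b\ge-2$. Therefore

$$P(S=1,\ T^*>t)=\tfrac12e^{p}e^{-(t-b+2)/2}=\tfrac12e^{-(t+m)/2},$$

$$P(S=-1,\ T^*>t)=\tfrac12e^{\ell}e^{-(t+b+2)/2}=\tfrac12e^{-(t+m)/2}.$$

If $T^*>-1$, put $\xi=S(T^*+m)$. Otherwise draw $\xi$ from the Laplace law conditioned on $|\xi|\le m-1$. The two formulas show that $\xi$ is Laplace.

In the first case, $m\ge2$ gives $\psi_m(\xi+z)=S(T^*+Sz)_+$ for $|z|\le1$. In the second case both sides vanish there. The construction treats each impression separately, which gives the stated independence.

**Part (b).** For $t\ge-2$ we have $\mathbb E(T-t)_+=2e^{-1-t/2}$. With $w=\ell+z-p$, substitution into the definition of $F$ gives

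$$\mathbb EF(\ell+z)=e^{-1-\bar w/2-\beta(w-\bar w)}\,c\,(e^z-1).$$

Since $p\le0$, we have $w-\bar w\ge\min(w,0)\ge\ell-1$, and hence $e^{-\beta(w-\bar w)}\le Cc^{-\beta}$. Also

$$c^{1-\beta}\le c^{1-2\beta}\le\tilde c^{\,1-2\beta}\le e^2\tilde c .$$

This proves the bound on the mean, and the second moment bound in the case $S=-1$.

If $S=1$ and $w\le2$, then $w-\bar w\le0$. As $2(1-\beta)\ge1$, the conditional second moment is at most $Ce^pe^{w-\bar w}\le Cc$. If $S=1$ and $w>2$, it is at most $Ce^p+Ce^{2(p+w)}\le Cc$. ∎

### A.3 Proof for Proposition 2

In this subsection we write $H,\rho$ for $H_I,\rho_I$. For $f\in\mathbb V$ we write $f_i=\langle a_i,f\rangle$.

**Step 1: a symmetric equation.** Consider the following equation in $h\in\mathbb V$:

$$\sum_{i\text{ good}}\big[\psi_{m_i}(\xi_i+h_i)+\psi_1(h_i)\big]a_i+\sum_{i\text{ bad}}c_ih_ia_i=0. \tag{1}$$

Independently give each good impression a uniform color in $\{1,2\}$. Let $A_j$ be the set of those with color $j$ and $|\xi_i|\ge m_i+1$, and put

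$$J_j=\sum_{i\in A_j}a_ia_i^\top+\sum_{i\text{ bad}}c_ia_ia_i^\top\qquad(j=1,2).$$

Also put $A_0=\{i\in I:S_i=-1,\ Y_i=1,\ T_i\ge3\}$ and $J_0=\sum_{i\in A_0}a_ia_i^\top$.

For $j=1,2$, a good impression lies in $A_j$ with probability $\frac12e^{-(m_i+1)/2}\ge c_i/(2e^2)$. Any impression of $I$ lies in $A_0$ with probability $c_ie^{-5/2}/2$. Thus $\mathbb EJ_j\succeq H/25$ for $j=0,1,2$.

Apply (F1) after conjugating by $H^{-1/2}$, noting that $\dim\mathbb V\le n$. Each event $\Omega_j=\{J_j\succeq H/50\}$ fails with probability at most $ne^{-1/(200\rho)}\le\tau$.

For $i\in A_1\cup A_2$, the bracket in (1) has slope at least one almost everywhere. Its first term supplies the slope for $|h_i|<1$, and its second for $|h_i|>1$. So on either $\Omega_1$ or $\Omega_2$, the left side of (1) is the gradient of a strongly convex function, and (1) has a unique solution $h(\xi)$.

These two events are invariant under sign changes of the $\xi_i$, and $h(-\xi)=-h(\xi)$. Define $h=h(\xi)$ on $\Omega_1\cap\Omega_2$, and $h=0$ elsewhere. Define $v$ as the output minus $\theta+h$.

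**Step 2: concentration of $h$.** Write $\xi=(\xi^1,\xi^2)$ according to color. Condition on the colors and on a value of $\xi^1$ for which $\Omega_1$ holds.

Change $\xi^2$ by a vector $\zeta$, extended by zero on color 1, and let $\Delta$ be the change in the solution. Subtracting the two equations gives

$$J\Delta=-\sum_{i\text{ good}}\alpha_i\zeta_ia_i,\qquad J=\sum_{i\text{ good}}(\alpha_i+\alpha_i')a_ia_i^\top+\sum_{i\text{ bad}}c_ia_ia_i^\top .$$

Here $\alpha_i,\alpha_i'\in[0,1]$ are the secant slopes of $\psi_{m_i}$ and $\psi_1$, taken to be one when the argument is unchanged. For $i\in A_1$ their sum is at least one, so $J\succeq J_1\succeq H/50$. Taking the inner product with $\Delta$ yields

$$\|\Delta\|_J^2\le\min\big(\|\zeta\|_2\|\Delta\|_J,\ \sqrt\rho\,\|\zeta\|_1\|\Delta\|_H\big).$$

Hence

$$\|\Delta\|_H\le\min\big(\sqrt{50}\,\|\zeta\|_2,\ 50\sqrt\rho\,\|\zeta\|_1\big). \tag{2}$$

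Let $\Phi(\xi)=\phi(h(\xi))$. This function is odd, so on $\Omega_1\cap\Omega_2$,

$$2\Phi(\xi)=\big[\Phi(\xi^1,\xi^2)-\Phi(\xi^1,-\xi^2)\big]+\big[\Phi(\xi^1,\xi^2)-\Phi(-\xi^1,\xi^2)\big].$$

Under our conditioning, the first bracket is defined for every $\xi^2$ and is odd in $\xi^2$. It therefore has mean zero. By (2) and (F2), its absolute value exceeds $C(\sqrt s+s\sqrt\rho)$ with probability at most $2e^{-s}$. The same argument applies to the second bracket on $\Omega_2$, with the colors exchanged. Since $\phi(0)=0$, this proves (i).

Apply (i) to $f\mapsto f_i/\sqrt\rho$. For $C_1$ large, every $i\le n$ satisfies

$$\mathbb Eh_i^2\le C\rho,\qquad P(|h_i|>1/2)\le4e^{-\Lambda}. \tag{3}$$

Set $\mathcal E=\Omega_0\cap\Omega_1\cap\Omega_2\cap\{\|h\|_{\mathcal A}\le1/2\}$. Then $P(\mathcal E)\ge1-7\tau$, and (ii) holds.

**Step 3: the remainder.** Define

$$G=\sum_{i\text{ bad}}\big(F_i(\ell_i+h_i)-c_ih_i\big)a_i .$$

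On $\mathcal E$, the point $\theta+h$ is feasible and all $\psi_1(h_i)$ vanish. Proposition 1(a) and (1) then give $\nabla\mathcal L(\theta+h)=G$.

For $i\in A_0$, the function $F_i$ has slope at least $\beta/e$ on $(-\infty,1]$, because $w-\bar w\le\Lambda$ there. On $\mathcal E$, the loss is therefore strongly convex on the feasible set, with modulus $1/(50e\Lambda)$ in $\|\cdot\|_H$. It has a unique minimizer $\theta+v$, and optimality gives $\langle\nabla\mathcal L(\theta+v+h),v\rangle\le0$ once that minimizer is written, as in Step 1, in the form $\theta+h+v$. Thus

$$\frac{\|v\|_H^2}{50e\Lambda}\le\langle\nabla\mathcal L(\theta+h+v)-G,\ v\rangle\le\|G\|_{H^{-1}}\|v\|_H. \tag{4}$$

The vector $h$ is independent of the data of the bad impressions. Condition on a value with $\|h\|_{\mathcal A}\le1/2$. By Proposition 1(b), the coefficients in $G$ are independent, with means $\mu_i$ satisfying $|\mu_i|\le C\tilde c_i|h_i|$ and with variances at most $C\tilde c_i$. The variances contribute at most $C\rho(M+\tau)$ to $\mathbb E\|G\|^2_{H^{-1}}$.

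For the bad impressions with $c_i\ge e^{-\Lambda}$, Cauchy–Schwarz gives

$$\Big\|\sum\mu_ia_i\Big\|^2_{H^{-1}}\le\sum\frac{\mu_i^2}{c_i}\le C\sum_{i\text{ bad}}c_ih_i^2 .$$

For the other bad impressions, the triangle inequality bounds the norm of the corresponding sum by $C\sqrt\rho\,\tau$. Averaging over $h$, and using (3) and $\tau\le1$, we obtain

$$\mathbb E\big[\|G\|_{H^{-1}}^2\mathbf 1_{\mathcal E}\big]\le\mathbb E\big[\|G\|_{H^{-1}}^2\mathbf 1_{\{\|h\|_{\mathcal A}\le1/2\}}\big]\le C\rho(M+\tau).$$

By (4), $\mathbb E[\|v\|_H^2\mathbf 1_{\mathcal E}]\le C\rho\Lambda^2(M+\tau)$. This proves (iii) for $C_1$ large. ∎

### A.4 Proof for Theorem 1

**Step 1: the remainder contracts.** Write $H_k=H_{I_k}$. By (F1), outside an event of probability $2(\Lambda+1)\tau$,

$$\tfrac12q_kH\preceq H_k\preceq\tfrac32q_kH\qquad\text{for all }k.$$

Condition on such folds. Then $\rho_{I_k}\le4\Lambda\rho$. For $C_0$ large, Proposition 2 applies in each round, conditionally on the earlier rounds. Denote its objects by $h_k,v_k,M_k,\mathcal E_k$.

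If $c_i\ge e^{-\Lambda}$, clipping cannot move a prediction away from $\ell_i$. On $\mathcal E_k$, such an impression can therefore be bad in round $k+1$ only if $|\langle a_i,v_k\rangle|>1/2$. The remaining impressions have total mass at most $\tau$. Hence, on $\mathcal E_k$,

$$M_{k+1}\le\tau+4\|v_k\|_{H_{k+1}}^2 .$$

Let $V_k=\mathbb E[\|v_k\|^2_{H_k}\mathbf 1_{\mathcal E_1\cap\dots\cap\mathcal E_k}]$. Since $M_1\le n$, we have $V_1\le n/e$. For $k<\Lambda$ we have $H_{k+1}\preceq3H_k$, so

$$V_{k+1}\le\frac{2\tau+12V_k}{40}\le\frac{V_k}e+\frac\tau{20}.$$

Thus $V_\Lambda\le2\tau$. Since $H_{\Lambda+1}\preceq3\Lambda H_\Lambda$, one more application gives $V_{\Lambda+1}\le\Lambda\tau$.

Apply Markov's inequality and add the probabilities of all excluded events. We get $\|v_{\Lambda+1}\|_{H_{\Lambda+1}}\le1$, except with probability

$$9(\Lambda+1)\tau+\Lambda\tau\le11\Lambda ne^{-\Lambda}\le\tfrac12ne^{-\Lambda/2}\le\delta/2,$$

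where we used $\Lambda\ge12$. As $H_{\Lambda+1}\succeq H/4$, this implies $\|v_{\Lambda+1}\|_{\mathcal U}\le2\sigma(\mathcal U)$.

**Step 2: part (a).** Let $W=\mathcal U\cup\{0\}$ and $d(u,u')=\|u-u'\|_{H^{-1}}$. By Proposition 2(i), the process $\langle u,h_{\Lambda+1}\rangle$ satisfies the hypothesis of (F3) with $d_2=Cd$ and $d_1=C\sqrt\rho\,d$. Enlarging $C$ converts the prefactor 4 to 2.

We have $\gamma_2(W,d)\le C\gamma(\mathcal U)$. We may take $W_j=W$ once $2^{2^j}\ge n^2+1$, so $\gamma_1(W,d)\le C\sqrt\Lambda\,\gamma_2(W,d)$. Now use $\rho\Lambda\le1$ and $s=\log(2/\delta)$. This gives $\|h_{\Lambda+1}\|_{\mathcal U}\le C\Gamma(\mathcal U)$, except with probability $\delta/2$. Together with Step 1, it proves (a).

**Step 3: the confidence term in (b).** We may assume $\sigma(\mathcal U)>0$. Put $D=1+\Gamma(\mathcal A)$ and $\theta_0=\theta-\mathbf e/2$. If $\|f\|_{\mathcal A}\le1/4$, then $\theta_0+f\in\mathcal N(\theta)$, and its click probabilities are at most $e^{-1/4}$. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives

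$$\mathrm{KL}(P_{\theta_0+f},P_{\theta_0})\le C\|f\|_H^2 .$$

Choose $u\in\mathcal U$ attaining $\sigma(\mathcal U)$, and set

$$f=\frac{sH^{-1}u}{\sigma(\mathcal U)},\qquad s=\frac{\sqrt{\log(1/\delta)}}{C_2D}.$$

For $C_2$ large, $\|f\|_{\mathcal A}\le s\sqrt\rho\le1/4$, and the divergence is at most $\frac14\log(1/\delta)$. Moreover $\|f\|_{\mathcal U}\ge s\sigma(\mathcal U)$. By (F5), under one of the two parameters any estimator has error at least $s\sigma(\mathcal U)/2$ with probability at least $\delta^{1/4}/4>\delta$. Therefore

$$\varepsilon^*(\mathcal U)\ge\frac{\sigma(\mathcal U)\sqrt{\log(1/\delta)}}{CD}. \tag{5}$$

**Step 4: the Gaussian width in (b).** Draw $f=\lambda\eta$ with $\lambda=1/(400D)$. By Markov's inequality, $\|f\|_{\mathcal A}\le1/4$ with probability at least $0.99$.

Fix a smooth function $\chi\le-1/8$, with bounded first and second derivatives, such that $\chi(z)=z-1/2$ for $|z|\le1/4$. Generate clicks with means $c_ie^{\chi(\langle a_i,f\rangle)}$. When $\|f\|_{\mathcal A}\le1/4$, their law is $P_{\theta_0+f}$.

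As a function of $\langle a_i,f\rangle$, the negative log-likelihood of impression $i$ has second derivative at most $C(Y_i+c_i)$. So the posterior density $e^{-Q}$ satisfies, everywhere,

$$\nabla^2Q\preceq J:=\lambda^{-2}H+C\sum_i(Y_i+c_i)a_ia_i^\top,\qquad\text{where }\ \mathbb EJ\preceq C_3\lambda^{-2}H.$$

Let $\nu=N(0,J^{-1})$ and fix any $f_0\in\mathbb V$. The posterior density of $f-f_0$ relative to $\nu$ is proportional to $\exp(\frac12\|x\|_J^2-Q(f_0+x))$, which is convex. Its symmetrization $\pi$ is even and convex. For a closed symmetric convex set $K$, apply (F4) to $K$ and $\{\pi\le t\}$. This gives

$$P(f-f_0\in K\mid Y)=\int_0^\infty\nu(K\cap\{\pi>t\})\,dt\le\nu(K)\int_0^\infty\nu(\pi>t)\,dt=\nu(K). \tag{6}$$

Put $g(J)=\int\|x\|_{\mathcal U}\,d\nu(x)$. By the Gaussian Poincaré inequality, the variance of $\|x\|_{\mathcal U}$ is at most $\max_u\|u\|^2_{J^{-1}}$, which is at most $1.58\,g(J)^2$. The Paley–Zygmund inequality then gives

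$$\nu\big(\|x\|_{\mathcal U}>g(J)/10\big)\ge0.81/2.58>0.31 .$$

By (6), every estimator has posterior probability at least $0.31$ of an error larger than $g(J)/10$.

It remains to bound $g(J)$ from below. Use coordinates in which $H$ is the identity, and let $Z$ be an independent standard Gaussian vector. Let $\mathcal B$ be an event of probability $b>0$ determined by the clicks. For a unit vector $x$, Jensen's inequality applied twice gives

$$x^\top\mathbb E[J^{-1/2}\mid\mathcal B]\,x\ge\big(x^\top\mathbb E[J\mid\mathcal B]\,x\big)^{-1/2}\ge\lambda\sqrt{b/C_3}.$$

A seminorm is convex, and its Gaussian expectation increases with the covariance. Hence

$$\mathbb E[g(J)\mid\mathcal B]\ge\mathbb E\big\|\mathbb E[J^{-1/2}\mid\mathcal B]\,Z\big\|_{\mathcal U}\ge\lambda\sqrt{b/C_3}\;\gamma(\mathcal U).$$

It follows that the event $\{g(J)<\lambda\gamma(\mathcal U)/(10\sqrt{C_3})\}$ has probability at most $0.01$.

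Consequently, with probability at least $0.99\cdot0.31-0.01>0.29$, we have both $\|f\|_{\mathcal A}\le1/4$ and an error larger than $\gamma(\mathcal U)/(CD)$. So some parameter in $\mathcal N(\theta)$ makes this error occur with probability greater than $\delta$. Thus $\varepsilon^*(\mathcal U)\ge\gamma(\mathcal U)/(CD)$. Together with (5), this proves (b).

**Step 5: part (c).** Every $\theta'\in\mathcal N(\theta)$ has a matrix $H'$ with $H/e\preceq H'\preceq H$. Part (a) therefore applies throughout $\mathcal N(\theta)$ and gives $\varepsilon^*(\mathcal U)\le C\Gamma(\mathcal U)$. The Gaussian maximal inequality gives $\Gamma(\mathcal A)\le C\sqrt{\rho\Lambda}\le C$, so (b) gives the reverse bound.

Finally, apply (b) with $\mathcal U=\mathcal A$. If $\varepsilon^*(\mathcal A)$ is below a small universal constant, then $\sqrt\rho\le\Gamma(\mathcal A)\le C\varepsilon^*(\mathcal A)$. This proves the last assertion. ∎

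### A.5 Proof for Theorem 2

By (F1), with probability tending to one, $H_{I'}$ and $H_{I''}$ lie between $H/(2\Lambda)$ and $3H/(2\Lambda)$. Condition on such a split. Since $\rho\Lambda^4\to0$, Steps 1 and 2 of Appendix A.4 apply to both runs, with $n$ as an upper bound on the number of impressions.

With probability tending to one, they give

$$\|\theta'-\theta\|_{\mathcal A},\ \|\theta''-\theta\|_{\mathcal A}\le\varepsilon_n:=C\Lambda\sqrt\rho\to0 .$$

They also give $\theta'-\theta=h+v$ with $\|v\|_H\le C\sqrt\Lambda$. Here $h$ satisfies Proposition 2(i) for a matrix at least $H/(8\Lambda)$, and it is independent of $\theta''$.

Since $H\preceq\mathcal I\preceq2H$, the impressions outside $I$ contribute at most $6\mathcal I/\Lambda$ to $\mathcal I$. Therefore $\tilde{\mathcal I}=(1+o_P(1))\mathcal I$ in the semidefinite order. This proves that $\tilde\theta$ is well defined with probability tending to one, and it proves the second limit.

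Substituting $Y_i-c_i'=(Y_i-c_i)+(c_i-c_i')$ gives $\tilde\theta-\theta=Z+\Psi(\theta'-\theta)$, where

$$Z=\tilde{\mathcal I}^{-1}\sum_{i\in I}\omega_i\frac{Y_i-c_i}{\sqrt{c_i'c_i''}}\,a_i,\qquad \Psi(f)=\tilde{\mathcal I}^{-1}\sum_{i\in I}\omega_i\,\varphi_i(\langle a_i,f\rangle)\,a_i,$$

and

$$\varphi_i(z)=z-2\sqrt{c_i/c_i''}\,\sinh(z/2)\qquad\text{for }|z|\le\varepsilon_n .$$

Extend $\varphi_i$ continuously by constants outside this interval. It is then odd and $C\varepsilon_n$-Lipschitz. By Cauchy–Schwarz, $\Psi$ is $C\varepsilon_n$-Lipschitz in $\|\cdot\|_{\tilde{\mathcal I}}$, and hence also in $\|\cdot\|_H$. The map $\Psi$ is odd and depends on the clicks only through $\theta''$.

Condition on $\theta''$ and apply Proposition 2(i) to $\langle u,\Psi(h)\rangle$. Using the Lipschitz bound to account for $v$, we get

$$\langle u,\Psi(h+v)\rangle=O_P(\varepsilon_n\sqrt\Lambda)\,\|u\|_{H^{-1}}=o_P(\|u\|_{H^{-1}}).$$

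Given both runs, $\langle u,Z\rangle$ is a sum of independent centered variables. Its variance is $(1+O(\varepsilon_n))\|u\|_{\tilde{\mathcal I}^{-1}}^2$, and each summand is at most $C\sqrt\rho\,\|u\|_{H^{-1}}$ in absolute value. Since $\rho\to0$, the Berry–Esseen theorem gives the normal limit. ∎
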